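# SHARP ASYMPTOTICS FOR THE LOSS OF LINEAR RECURSIVE KERNEL ESTIMATORS OF A DENSITY WITH JUMPS OR KINKS

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X_1,X_2,\dots$ be independent observations from a piecewise smooth density $f$ whose first discontinuous derivative $f^{(r)}$, $r\ge0$, has finitely many jumps. The least mean integrated squared error $J_n$ of a kernel estimator is then of order $n^{-\rho}$, where $\rho=(2r+1)/(2r+2)$. We study all kernel estimators computed by a linear recursion on $k$ stored functions. Their coefficients and kernels are nonrandom, but may be signed and tuned to $f$. Let $1+\varepsilon_k$ be the infimum of $\limsup_n MISE/J_n$ over this class. We evaluate $\varepsilon_1$ exactly, show that every $\varepsilon_k$ is positive, and prove that
$$\varepsilon_k\sim16\sin(\pi\rho)\,\sqrt k\,e^{-2\pi\sqrt k}\qquad(k\to\infty).$$
The upper bounds come from explicit estimators.

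## Introduction:

Let $X_1,X_2,\dots$ be independent with density $f\in L^2(\mathbb R)$ and characteristic function $\varphi$. We measure the error of an estimator $f_n$ by $MISE[f_n]=E\int(f_n-f)^2dx$. Watson and Leadbetter [1] showed that its minimum over all estimators $n^{-1}\sum_jK_n(x-X_j)$, $K_n\in L^2$, is
$$J_n=\frac1{2\pi}\int\frac{|\varphi|^2(1-|\varphi|^2)}{1+(n-1)|\varphi|^2}\,dt .$$
When $f$ or one of its derivatives jumps, the exact asymptotics of such nonrecursive estimators are due to van Eeden [2], Cline [3], and Cline and Hart [4].

El-Fahham [5] applied van Eeden's expansions to the recursive estimator of Wegman and Davies [6],
$$f_n^*(x)=(n^2h_n)^{-1/2}\sum_{j=1}^nh_j^{-1/2}K\Big(\frac{x-X_j}{h_j}\Big).\tag{1}$$
The orders obtained there are $n^{-1/2}$ when $f$ jumps and $n^{-3/4}$ when only $f'$ does. The constants are not determined, and the theorems concern a recentred error. Indeed, if $\int K=1$ and $h_j=cj^{-q}$, the mean of (1) tends to $f/(1-q/2)$ rather than to $f$.

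Comte and Marie [7] give rates for the Wolverton–Wagner recursive estimator over Nikol'skii classes. For smooth densities and a fixed kernel, Hall and Patil [8] and Mokkadem, Pelletier and Slaoui [9] optimize the constant over regular families of weights and bandwidths. Hall and Patil also show that more elaborate on-line schemes recover part of the loss. For smooth regression problems, Yang and Yao [10] store $k$ sets of statistics and bound the relative loss by $O(1/k)$.

Here we treat the nonsmooth cases, and optimize over all linear recursions and all kernels at once. Call $(f_n)$ *recursive of order $k$* if
$$F_0=0,\qquad F_n(x)=A_nF_{n-1}(x)+L_n(x-X_n),\qquad f_n(x)=c_n^{\top}F_n(x),\tag{2}$$
where $A_n\in\mathbb R^{k\times k}$, $c_n\in\mathbb R^k$ and $L_n\in L^2(\mathbb R;\mathbb R^k)$ are nonrandom. No regularity in $n$ is assumed. Order one contains (1), the Wolverton–Wagner estimator and the stochastic approximation estimators of [9] started at zero. Put
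$$\varepsilon_k=\varepsilon_k(f)=\inf_{\text{order }k}\ \limsup_{n\to\infty}\frac{MISE[f_n]}{J_n}-1 .$$

Write $y(t)=|\varphi(t)|^{-2}-1$, which lies in $(0,\infty]$ for $t\ne0$. Our basic assumption is the following.

**(A)** For some $D>0$ and $0<q<1$, $\ (2\pi)^{-1}\,\mathrm{Leb}\{t:y(t)\le Y\}\sim DY^q$ as $Y\to\infty$.

We always write $\rho=1-q$. By Lemma 1, (A) holds with $q=1/(2r+2)$ under the next condition.

**(B)** For an integer $r\ge0$, the distributional derivative $f^{(r+1)}$ is the sum of a function $\gamma\in L^1+L^2$ and finitely many point masses $\delta_l$ at distinct points $x_l$, with $\delta=\sum\delta_l^2>0$.

Thus the $\delta_l$ are the jumps of $f^{(r)}$. The two nonsmooth cases of [5] are $r=0$ and $r=1$.

The lower bound for large $k$ uses the topological device of Fisher and Micchelli [11] for widths of classes of analytic functions. Root-exponential rates, and the placing of nodes by potential theory, are familiar from rational approximation [12]. The lower bound for $k=1$ uses the classical ground-state (Picone) identity.

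## Main results:

We write $\hat L(t)=\int e^{itx}L(x)dx$ and
$$\kappa(\omega)=\frac{\sin\pi\rho}{\cosh2\pi\omega+\cos\pi\rho}.$$

**Theorem 1.** *Let $\alpha_1,\dots,\alpha_k$ be distinct numbers with positive real parts, forming a set closed under conjugation. Put $a_l=\alpha_l+\rho/2$ and*
$$B(w)=\prod_{l=1}^k\frac{w-\alpha_l}{w+\alpha_l},\qquad R=\exp\Big\{-\int\kappa(\omega)\log\big(1-|B(\tfrac12+i\omega)|^2\big)d\omega\Big\}.\tag{3}$$
*Let $g_1,\dots,g_k$ be the functions defined in (10) below, which depend only on $\rho$ and the $\alpha_l$, and let*
$$f_n(x)=\sum_{l=1}^kn^{-a_l}\sum_{j=1}^nj^{a_l-1}K_{lj}(x-X_j).\tag{4}$$

*(a) Assume (A) and take $\hat K_{lj}(t)=g_l(j/y(t))$. Then (4) is recursive of order $k$, and $MISE[f_n]\sim RJ_n$.*

*(b) Assume (B) and take $K_{lj}(x)=h_j^{-1}K_l(x/h_j)$, where $\hat K_l(t)=g_l(|t|^{-1/q})$ and $h_j=(\delta j)^{-q}$. Then (4) is recursive of order $k$, and*
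$$MISE[f_n]\sim R\,\frac{q\,\delta^q}{\sin\pi q}\,n^{-\rho}.$$

**Theorem 2.** *Under (A),*
$$1+\varepsilon_1=\min_{a>\rho/2}\ \frac{\Gamma(a+1)^2}{\Gamma(a+q)^2\,(2a-\rho)^{\rho}},\tag{5}$$
*and the estimator of Theorem 1(a) with $k=1$ and the minimizing $a$ attains this value.*

**Theorem 3.** *Under (A), $\varepsilon_k>0$ for every $k$, and*
$$\varepsilon_k\sim16\sin(\pi\rho)\,\sqrt k\,e^{-2\pi\sqrt k}\qquad\text{as }k\to\infty .$$

The estimators of Theorem 1(a), like the one that attains $J_n$, depend on $|\varphi|$. Those of Theorem 1(b) depend only on $r$ and $\delta$, and they are optimal in the following sense.

**Corollary.** *Let $\mathcal F$ be the class of densities satisfying (B) with given $r$ and $\delta$. Define $\varepsilon_k'$ by*
$$\inf_{\text{order }k}\ \sup_{f\in\mathcal F}\ \limsup_{n\to\infty}n^\rho MISE[f_n]=(1+\varepsilon'_k)\frac{q\,\delta^q}{\sin\pi q}.$$
*Then $1+\varepsilon_1'$ equals the right side of (5), and Theorem 3 holds for $\varepsilon_k'$.*

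Numerically, (5) gives $\varepsilon_1\approx0.0269$ for $r=0$ and $\varepsilon_1\approx0.0243$ for $r=1$.

With $k=1$ and $\alpha_1=1/2$, the estimator of Theorem 1(b) is exactly (1) with $K=K_1$. For a density with jumps its uncentred error therefore satisfies
$$MISE[f_n^*]\sim\frac{\Gamma(7/4)^2}{2\,\Gamma(5/4)^2}\sqrt{\delta/n}\approx0.5141\sqrt{\delta/n}.$$
In the sense of the Corollary, the best constant for order one is about $0.5134$. The best constant for order $k$ exceeds $1/2$ by $(8+o(1))\sqrt k\,e^{-2\pi\sqrt k}$.

For a fixed $k\ge2$ we do not determine $\varepsilon_k$ exactly. It lies between the bounds of Lemma 3 and Theorem 1.

**Proof:** We begin with an exact expression for the error. The letters $c,C$ denote positive constants that may change from line to line.

Every estimator (2) has the form $\sum_{j\le n}L_{nj}(x-X_j)$. Put $\ell_{nj}=\hat L_{nj}$ and $d\mu=(2\pi)^{-1}(1-|\varphi|^2)dt$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Parseval's identity gives
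$$MISE[f_n]=\int\Big\{\sum_{j\le n}|\ell_{nj}|^2+\frac1y\Big|1-\sum_{j\le n}\ell_{nj}\Big|^2\Big\}d\mu .\tag{6}$$
The integrand is least when every $\ell_{nj}$ equals $e_n=1/(n+y)$, and its value is then $e_n$. Hence $J_n=\int e_n\,d\mu$. Expanding about the minimum gives
$$MISE[f_n]-J_n\ge\sum_{j\le n}\|\ell_{nj}-e_n\|^2 .\tag{7}$$

Since $|\varphi|^2$ is integrable, (A) gives $n^{-q}\mu\{n/y\ge s\}\to Ds^{-q}$ for each $s>0$. The left side is at most $Cs^{-q}$ for $s\le1$. Therefore, for continuous $\psi$ with $|\psi(s)|\le C\min(1,s)$,
$$n^{-q}\int\psi(n/y)\,d\mu\to Dq\int_0^\infty\psi(s)s^{-q-1}ds .\tag{8}$$
Taking $\psi(s)=s/(1+s)$ shows that $J_n\sim C_0n^{-\rho}$, where $C_0=\pi Dq/\sin\pi\rho$.

The first lemma is in the spirit of [3]. We write $\mathcal M$ for the mean value of an almost periodic function.

**Lemma 1.** *Assume (B), and put $P(t)=\sum\delta_le^{itx_l}$ and $q=1/(2r+2)$. Then (A) holds with $D=\pi^{-1}\mathcal M(|P|^{2q})$. Moreover $\int_{-T}^T|t|^{1/q}|\varphi|^2dt\sim2\delta T$ as $T\to\infty$.*

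*Proof.* We have $|t|^{1/q}|\varphi|^2=|P+\hat\gamma|^2$, and $\hat\gamma$ is the sum of an $L^2$ function and a continuous function vanishing at infinity. Since $\mathcal M(|P|^2)=\delta$, the second assertion follows.

The inequality $y\le Y$ reads $|t|\le T|P+\hat\gamma|^{2q}$, with $T=(1+Y)^q$. For each $\eta>0$, the function $|P+\hat\gamma|^{2q}$ is within $\eta$ of $|P|^{2q}$ outside a set of finite measure. It thus suffices to show, for continuous almost periodic $p\ge0$, that
$$T^{-1}\mathrm{Leb}\{|t|\le Tp(t)\}=\int1\{|u|\le p(Tu)\}\,du\to2\mathcal M(p).$$
For continuous compactly supported $\Psi$ we have $\int\Psi(u,p(Tu))du\to\int\mathcal M(\Psi(u,p))du$. This is clear for products $\Psi_1(u)\Psi_2(p)$, and follows in general by uniform approximation. Squeezing the indicator between such functions gives the claim. ∎

Next we solve a continuous version of the problem. For $u>0$, let $\Pi_u$ be the orthogonal projection of $L^2((u,\infty),s^{\rho-1}ds)$ onto the span of $s^{-a_1},\dots,s^{-a_k}$. We denote the norm of this space by $|\cdot|_u$.

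**Lemma 2.** *There are a real continuous function $b$ and $C^1$ functions $g_1,\dots,g_k$ on $(0,\infty)$ with the following properties.*

*(i) $|b(s)|\le C_\theta\min(1,s^{-\theta})$ for every $0<\theta<1$, and $|g_l(u)|+|ug_l'(u)|\le C\min(1,u^{1-\rho/2})$.*

*(ii) $(\Pi_ub)(s)=\sum_ls^{-a_l}u^{a_l-1}g_l(u)$ and $\int_0^s(\Pi_ub)(s)\,du=1-b(s)$.*

*(iii) $\displaystyle\int_0^\infty|\Pi_ub|_u^2\,du+\int_0^\infty b^2s^{\rho-1}ds=\int_0^\infty b\,s^{\rho-1}ds=\frac{\pi R}{\sin\pi\rho}$.*

*(iv) If $k=1$, then $0<b<1$, and $R$ is the quotient in (5) with $a=a_1$.*

*Proof.* Put $G(w)=1-B(w)B(1-w)$ and $\sigma=2\sum\alpha_l>0$. Since $B$ is a Blaschke product for the right half-plane, $G$ has no zero in $0\le\Re w\le1$. Also $G(w)=G(1-w)$, and $G(w)\sim\sigma/(w(1-w))$ at infinity. Hence
$$G(w)=\sigma\,\frac{\prod_{l<k}(\beta_l+w)(\beta_l+1-w)}{\prod_{l\le k}(\alpha_l+w)(\alpha_l+1-w)},$$
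where the $\beta_l$ have positive real parts and are closed under conjugation. Define
$$H(w)=\sigma^{-w}\prod_{l\le k}\frac{\Gamma(1+\alpha_l+w)}{\Gamma(1+\alpha_l-w)}\prod_{l<k}\frac{\Gamma(1+\beta_l-w)}{\Gamma(1+\beta_l+w)},\qquad\Phi(z)=\frac{\pi}{\sin\pi z}\,\frac{H(z-\rho/2)}{H(-\rho/2)}.$$
On $|\Re w|\le1$ the function $H$ is holomorphic and zero-free, and $\log|H(w)|=O(\log(2+|w|))$ by Stirling's formula. Moreover $H(w)H(-w)=1$ and $H(w-1)=G(w)H(w)$.

So $\Phi$ decays exponentially in the strip $|\Re z-\rho/2|\le1$. Its only poles there are simple poles at $0$ and $1$, and the residue at $0$ is $1$. It satisfies $\Phi(z-1)=-G(z-\rho/2)\Phi(z)$.

Since $B(w)B(-w)=1$, partial fractions in $v$ give
$$\frac{1-B(w)B(v)}{w+v}=\sum_l\frac{p_l(w)}{v+\alpha_l},\qquad p_l(w)=-\frac{B(w)}{w-\alpha_l}\operatorname*{Res}_{-\alpha_l}B .\tag{9}$$
The $p_l$ are holomorphic and bounded in $\Re w\ge0$. Integrating upwards along $\Re z=\rho$, set
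$$b(s)=\frac1{2\pi i}\int\Phi(z)s^{-z}dz,\qquad g_l(u)=\frac1{2\pi i}\int\Phi(z)\,p_l(z-\rho/2)\,u^{1-z}dz,\tag{10}$$
and put $g_l(0)=0$. To obtain (i), move the line to $\Re z=\rho-1$ or $\Re z=\theta$ for $b$, and to $\Re z=\rho/2$ or $\Re z=1+\rho/2$ for $g_l$.

Let $\Re z=\rho$ and $w=z-\rho/2$. At $v=\alpha_1,\dots,\alpha_k$, identity (9) gives the normal equations for
$$\Pi_u[s^{-z}]=u^{-z}\sum_lp_l(w)(s/u)^{-a_l}.$$
At $v=1-w$ it gives $\int_0^s\Pi_u[s^{-z}]\,du=G(w)s^{1-z}$. Integrating the first formula against $\Phi$ gives the first part of (ii). Integrating the second gives
$$\int_0^s(\Pi_ub)(s)\,du=-\frac1{2\pi i}\int\Phi(z-1)s^{1-z}dz=1-b(s).$$

We have $|\Pi_ub|_u^2=\int_u^\infty(\Pi_ub)\,b\,s^{\rho-1}ds$. By (ii) and Fubini's theorem, which (i) justifies, its integral over $u$ is $\int(1-b)b\,s^{\rho-1}ds$. This is the first equality in (iii). Mellin inversion gives
$$\int_0^\infty b\,s^{\rho-1}ds=\Phi(\rho)=\frac{\pi H(\rho/2)^2}{\sin\pi\rho}.$$

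It remains to see that $H(\rho/2)^2=R$. On $\Re w=0$ we have $|H|=1$. On $\Re w=1/2$ we have $H(w-1)=1/\overline{H(w)}$, so $|H|^{-2}=G=1-|B|^2$ there. Now $\kappa$ is the Poisson kernel of the strip $0<\Re w<1/2$, for its right edge and the point $\rho/2$. Poisson's formula for $\log|H|$ therefore gives $H(\rho/2)^2=R$.

For $k=1$ this identity is the formula for $R$ in (iv). In that case
$$z\Phi(z)=\sigma^{-z}\,\Gamma(1+z)\,\frac{\Gamma(a+q+z)}{\Gamma(a+q)}\,\frac{\Gamma(1-z)\Gamma(1+a)}{\Gamma(1+a-z)}=ES^z .$$
Here $S=S_1S_2/(\sigma S_3)$, and $S_1,S_2,S_3$ are independent with exponential, Gamma$(a+q)$ and Beta$(1,a)$ laws. Hence $b(s)=\Pr(S>s)\in(0,1)$. ∎

**Proof of Theorem 1.** (a) By Lemma 2(i), $|g_l(j/y)|^2\le C_j|\varphi|^2$, so $K_{lj}\in L^2$. Conjugate exponents give conjugate inner sums in (4). Storing their real and imaginary parts puts (4) in the form (2) with $A_n=I$.

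Here $\ell_{nj}=\sum_ln^{-a_l}j^{a_l-1}g_l(j/y)$, which is real. Apply (8) to $g_lg_{l'}$ and sum over $j$. This gives
$$n^\rho\sum_{j\le n}\|\ell_{nj}\|^2\to Dq\sum_{l,l'}\frac1{\alpha_l+\alpha_{l'}}\int_0^\infty g_lg_{l'}\,u^{\rho-2}du=Dq\int_0^\infty|\Pi_ub|_u^2\,du .$$

For the bias, Lemma 2(ii) gives
$$1-b(n/y)=\sum_ln^{-a_l}\int_0^nv^{a_l-1}g_l(v/y)\,dv .$$
Uniformly in $y$, the integrand is $O(v^{\Re a_l-1})$ and its derivative is $O(v^{\Re a_l-2})$. Choose $\theta$ with $\rho/2<\theta<\min(1,\min_l\Re a_l)$. Comparing sums with integrals, we get $1-\sum_j\ell_{nj}=b(n/y)+O(n^{-\theta})$ uniformly in $y$. Since $\int y^{-1}d\mu=\int f^2<\infty$, the remainder is negligible. So (8), with $\psi(s)=sb(s)^2$, gives
$$n^\rho\int\frac1y\Big|1-\sum_j\ell_{nj}\Big|^2d\mu\to Dq\int_0^\infty b^2s^{\rho-1}ds .$$
By (6) and Lemma 2(iii), $n^\rho MISE[f_n]\to RC_0$.

(b) Now $\hat K_{lj}=g_l(j/\tilde y)\in L^2$, where $\tilde y=|t|^{1/q}/\delta$. In the second term of (6) write $y^{-1}d\mu=\tilde y^{-1}d\tilde\mu$, with $d\tilde\mu=(2\pi)^{-1}\tilde y|\varphi|^2dt$. Both $\mu\{\tilde y\le Y\}$ and, by Lemma 1, $\tilde\mu\{\tilde y\le Y\}$ are asymptotic to $\pi^{-1}\delta^qY^q$. The proof of (a) therefore applies with $D=\delta^q/\pi$. ∎

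**Proof of Theorem 2.** The quotient in (5) tends to infinity at both ends of its range, so it has a minimum $R_*$. Theorem 1 and Lemma 2(iv) show that $R_*$ is attained.

Suppose that some estimator of order one has $MISE[f_n]\le R'J_n$ for all $n\ge n_0$, where $R'<R_*$. If $c_nA_n=0$, then $f_n$ uses at most one observation, and $MISE[f_n]\ge J_1>0$. This is impossible for large $n$. After increasing $n_0$ we may therefore write
$$\ell_{nj}=(M_j-M_{j-1})/W_n\qquad(n\ge n_0),$$
with $M_0=0$, $M_j\in L^2(\mu)$ and real numbers $W_n\ne0$. Put $U_n=\sum_{j\le n}\|M_j-M_{j-1}\|^2$ and $Z_n=W_n^2n^{-\rho}$. By (6), for some constant $C_1$,
$$W_n^2\,MISE[f_n]=U_n+\int y^{-1}|W_n-M_n|^2d\mu\le C_1Z_n .\tag{11}$$

*First, $Z_n$ lies between two positive powers of $n$.* Let $\|\cdot\|_{(n)}$ be the $L^2(\mu)$ norm on the set $\{y\le\eta n\}$. For $n/2\le j\le n$, (11) gives $\|W_j-M_j\|_{(n)}^2\le C\eta n^qW_j^2$, whereas $\|W_j\|_{(n)}^2\sim D\eta^qn^qW_j^2$. Fix $\eta$ small. Then $\|M_j\|_{(n)}^2\asymp nZ_j$ uniformly for these $j$ and large $n$. We combine this with the Cauchy–Schwarz bound
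$$\|M_n-M_j\|^2\le(n-j)(U_n-U_j)\qquad(0\le j\le n)$$
in three ways, where $\epsilon>0$ is small and fixed.

- With $j=0$ we get $U_n\ge cZ_n$, so $U_n\asymp Z_n$.
- With $j=\lceil(1-\epsilon)n\rceil$ we get $cU_n\le CU_j+2\epsilon U_n$, so $U_n\le C'U_j$.
- With $j=\lfloor\epsilon n\rfloor$ we get $cU_n\le2\epsilon U_j+2(U_n-U_j)$, so $U_j\le(1-c')U_n$ for some $c'>0$.

Iterating the last two inequalities proves the claim. Consequently
$$\sigma_0=\inf\Big\{\sigma:\sum_{n\ge n_0}n^{-\sigma-1}Z_n<\infty\Big\}\in(0,\infty).$$

*Second, we bound a weighted sum of the errors from below.* Fix $\sigma\in[\sigma_0/2,\sigma_0)$ and apply Lemma 2 with $k=1$, $\alpha_1=\sigma/2$ and $a=a_1$. Put $\xi(s)=s^a(1-b(s))$. By (ii), $\Pi_ub=\xi'(u)s^{-a}$, that is,
$$\vartheta(u):=u^{-\sigma}\xi'(u)=\sigma\int_u^\infty b(s)s^{a-\sigma-1}ds .$$
Thus $\vartheta$ is positive and decreasing. For $0<y<\infty$ define
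$$\xi_j=\xi(j/y),\qquad Q_j=\Big(\int_{j-1}^jv^\sigma dv\Big)^{-1},\qquad d_n=Q_n-Q_{n+1}\sim\sigma n^{-\sigma-1},$$
$$V_n=\frac{Q_n(\xi_n-\xi_{n-1})-Q_{n+1}(\xi_{n+1}-\xi_n)}{\xi_n},$$
and put $V_n=0$ where $y=\infty$.

The number $Q_j(\xi_j-\xi_{j-1})$ is $y^{-1-\sigma}$ times the average of $\vartheta(v/y)$ over $[j-1,j]$ with weight $v^\sigma$. Hence $V_n\ge0$. The barycentres of consecutive averages differ by $1+o(1)$. So, uniformly for $s=n/y$ in compact subsets of $(0,\infty)$,
$$V_n\sim\frac{y^{-2-\sigma}|\vartheta'(s)|}{\xi(s)}\sim\frac{d_n}{y}\,\frac{b(s)}{1-b(s)} .$$
Minimizing over $M_n$ gives, with the same uniformity,
$$V_n|M_n|^2+d_ny^{-1}|W_n-M_n|^2\ge(1-o(1))\,d_nW_n^2\,y^{-1}b(n/y).$$
We integrate, apply (8) on larger and larger compact sets, and use Lemma 2(iii),(iv). The result is
$$\int\big\{V_n|M_n|^2+d_ny^{-1}|W_n-M_n|^2\big\}d\mu\ge(R_*-o(1))\,d_nW_n^2J_n .\tag{12}$$

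With the convention $|M_0|^2/\xi_0=0$, we also have
$$|M_j-M_{j-1}|^2\ge(\xi_j-\xi_{j-1})\Big(\frac{|M_j|^2}{\xi_j}-\frac{|M_{j-1}|^2}{\xi_{j-1}}\Big).$$
For $j=1$ this is an equality. For $j>1$ the difference of the two sides is $\xi_j\xi_{j-1}|M_j/\xi_j-M_{j-1}/\xi_{j-1}|^2$. Multiply by $Q_j$, sum both sides by parts, and integrate. Dropping a nonnegative boundary term on the right gives
$$\sum_{n\le N}d_nU_n+Q_{N+1}U_N\ge\sum_{n\le N}\int V_n|M_n|^2d\mu .$$
Together with (11), (12) and $Q_{N+1}\le N^{-\sigma}$, this yields
$$\sum_{n=n_0}^N(R_*-R'-o(1))\,d_nW_n^2J_n\le C_1N^{-\sigma}Z_N+O(1).$$

*Finally, we reach a contradiction.* The sums $S_N=\sum_{n=n_0}^Nn^{-\sigma-1}Z_n$ diverge, because $\sigma<\sigma_0$. The last inequality therefore gives, for large $N$,
$$\tau S_N\le N^{-\sigma}Z_N=N(S_N-S_{N-1}),\qquad\tau=\frac{\sigma_0C_0(R_*-R')}{4C_1}.$$
Hence $S_N\ge cN^\tau$, and then $Z_N\ge cN^{\sigma+\tau}$. It follows that $\sigma_0\ge\sigma+\tau$. Since $\tau$ does not depend on $\sigma$, this is false for $\sigma$ close to $\sigma_0$. ∎

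For Theorem 3 we need an operator. Let $\mathcal T$ be the integral operator on $L^2(0,\infty)$ with kernel
$$e^{-(u+u')/2}\,\frac{\sinh(\rho(u-u')/2)}{\sinh((u-u')/2)}=e^{-(u+u')/2}\int\kappa(\omega)e^{i\omega(u-u')}d\omega .$$
The equality is Poisson's formula in the strip used in Lemma 2. The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space $H^2$ of the right half-plane, where $\|h\|_{H^2}^2=(2\pi)^{-1}\int|h(i\omega)|^2d\omega$. Under this identification,
$$\langle\mathcal Th,h\rangle=\int\kappa(\omega)\,|h(\tfrac12+i\omega)|^2d\omega .\tag{13}$$
So $\mathcal T$ is positive and injective, with trace $\rho$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be its eigenvalues.

**Lemma 3.** *Under (A), $\varepsilon_k\ge\sum_{l>k}\lambda_l$.*

*Proof.* For an estimator (2), all the functions $\ell_{nj}$ with $n\ge j$ lie in the span $\mathcal V_j$ of the $k$ components of $\hat L_j$. Fix an integer $m\ge2$. By the Eckart–Young theorem, the sum
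$$\sum_{j\le n<mj}n^{\rho-1}\operatorname{dist}(e_n,\mathcal V_j)^2\tag{14}$$
is at least the sum of all but the $k$ largest eigenvalues of the matrix
$$\mathcal G_j=\big((nn')^{(\rho-1)/2}\langle e_n,e_{n'}\rangle\big)_{j\le n,n'<mj}.$$

We have $0\le\langle e_n,e_{n'}\rangle\le J_j/j$, and $\langle e_n,e_{n'}\rangle=(J_n-J_{n'})/(n'-n)$ for $n\ne n'$. Hence the step kernels $C_0^{-1}j^2\mathcal G_j(\lfloor jv\rfloor,\lfloor jv'\rfloor)$ converge boundedly and almost everywhere on $[1,m)^2$ to
$$(vv')^{(\rho-1)/2}\,\frac{v^{-\rho}-v'^{-\rho}}{v'-v}.$$
The corresponding operators converge in Hilbert–Schmidt norm, and their nonzero eigenvalues are those of $j\mathcal G_j/C_0$. The substitution $v=e^u$ shows that the limit is unitarily equivalent to the compression of $\mathcal T$ to $L^2(0,\log m)$. Call its eigenvalues $\lambda_l(m)$.

By Fatou's lemma, (14) is at least $j^{-1}\big(C_0\sum_{l>k}\lambda_l(m)-o(1)\big)$. Summing over $j\le N$ and using (7), we get
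$$\sum_{n<mN}n^{\rho-1}(MISE[f_n]-J_n)\ge\Big(C_0\sum_{l>k}\lambda_l(m)-o(1)\Big)\log N .$$
Since $\sum_{n<mN}n^{\rho-1}J_n\sim C_0\log N$, it follows that $\varepsilon_k\ge\sum_{l>k}\lambda_l(m)$. As $m\to\infty$ the compressions converge to $\mathcal T$ in norm, and Fatou's lemma finishes the proof. ∎

Both remaining estimates use the potential of a Blaschke product. For real $\alpha>0$ put
$$\Lambda_\alpha(\omega)=\log\frac{(\alpha+\frac12)^2+\omega^2}{(\alpha-\frac12)^2+\omega^2}=2\pi\int_{|\alpha-1/2|}^{\alpha+1/2}\mathcal P_x(\omega)\,dx,\qquad\mathcal P_x(\omega)=\frac{x}{\pi(x^2+\omega^2)} .$$
This function decreases in $|\omega|$ and equals $2\alpha\omega^{-2}+O(\omega^{-4})$ at infinity. Its integral is $2\pi$ when $\alpha\ge1/2$. The semigroup property of $\mathcal P_x$ gives
$$\Lambda_\alpha\le\mathcal P_{|\alpha-1/2|}*\Lambda_{1/2}\qquad(\alpha\ne\tfrac12).\tag{15}$$
If $B$ is any finite Blaschke product for the right half-plane, with zeros $\zeta_l$, then
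$$U(\omega):=-\log|B(\tfrac12+i\omega)|^2=\sum_l\Lambda_{\Re\zeta_l}(\omega-\Im\zeta_l).$$

**Lemma 4.** $\displaystyle\liminf_{k\to\infty}e^{2\pi\sqrt k}\lambda_{k+1}\ge16\pi\sin\pi\rho$.

*Proof.* Let $T=\sqrt k$. Fix a continuous $\psi$, compactly supported in $(-1,1)$, with $0\le\psi(x)<1/(\pi(1-x^2))$ there. Put
$$\chi(\omega)=1_{[-T,T]}(\omega)+T^{-1}\psi(\omega/T).$$
The function $d_T=2\pi-\Lambda_{1/2}*1_{[-T,T]}$ increases in $|\omega|$, and $Td_T(Tx)\to2/(1-x^2)$ locally uniformly on $(-1,1)$. Also $(\Lambda_{1/2}*\psi(\cdot/T))(Tx)\to2\pi\psi(x)$ uniformly on $\mathbb R$. Thus $\Lambda_{1/2}*\chi\le2\pi$ everywhere when $k$ is large. By (15), the same holds for every $\Lambda_\alpha$.

It follows that $\int\chi U\le2\pi T^2$ for every Blaschke product $B$ of degree at most $k$. Moreover
$$\int\chi=2T+\int\psi,\qquad\int|\omega|\chi=T^2+T\int|x|\psi,$$
and $\log\kappa(\omega)-\log(2\sin\pi\rho)+2\pi|\omega|$ is integrable. Hence, uniformly in $B$,
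$$\frac{\int\chi\,(\log\kappa-U)}{\int\chi}\ge\log(2\sin\pi\rho)-2\pi T+\pi\int(1-|x|)\psi\,dx+o(1).\tag{16}$$

Fix an integer $N\ge1$. Let $h_0$ be the reciprocal of a polynomial with all zeros in $\Re z<0$, chosen so that $|h_0(ix)|^2=1/(1+x^{2N})$. Put $h(z)=h_0(z/T)$.

We claim, following the idea of [11], that for some Blaschke product $B$ of degree at most $k$, the function $Bh$ is orthogonal to the first $k$ eigenfunctions of $\mathcal T$. Unimodular constant factors are allowed in $B$. We use the Carathéodory–Fejér theorem: for each nonzero $\mathbf c\in\mathbb C^{k+1}$, among the bounded holomorphic functions in the disc whose first $k+1$ Taylor coefficients are $\mathbf c$, exactly one has least supremum norm, and it is a positive multiple of a Blaschke product $B_{\mathbf c}$ of degree at most $k$.

This least norm is itself a norm on $\mathbb C^{k+1}$, so it is continuous in $\mathbf c$. Uniqueness and Montel's theorem then show that $\mathbf c\mapsto B_{\mathbf c}$ is odd, and continuous for locally uniform convergence. After transfer to the half-plane, $\mathbf c\mapsto B_{\mathbf c}h$ is bounded and weakly continuous in $H^2$. Its inner products with the $k$ eigenfunctions form an odd continuous map from $S^{2k+1}$ to $\mathbb C^k$. By the Borsuk–Ulam theorem this map has a zero, which proves the claim.

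For this $B$ we have $\|Bh\|_{H^2}=\|h\|_{H^2}$. So (13) and Jensen's inequality give
$$\lambda_{k+1}\|h\|_{H^2}^2\ge\int\kappa\,e^{-U}|h(\tfrac12+i\omega)|^2d\omega\ge\frac{\int\chi}{\sup\chi}\exp\frac{\int\chi\,\big(\log\kappa-U+\log|h(\frac12+i\omega)|^2\big)}{\int\chi}.$$
Here $\int\chi/\sup\chi\sim2T$ and $\|h\|_{H^2}^2=(T/\pi)\int_0^\infty(1+x^{2N})^{-1}dx$. The $\chi$-average of $\log|h(\frac12+i\omega)|^2$ tends to $-\int_0^1\log(1+x^{2N})dx$. Insert (16), let $k\to\infty$, and then let $N\to\infty$. We obtain
$$\liminf_{k\to\infty}e^{2\pi\sqrt k}\lambda_{k+1}\ge4\pi\sin(\pi\rho)\exp\Big\{\pi\int(1-|x|)\psi\,dx\Big\}.$$
The supremum of the exponent over admissible $\psi$ is $\int_{-1}^1(1+|x|)^{-1}dx=\log4$. ∎

**Proof of Theorem 3.** Lemma 3 gives $\varepsilon_k>0$. Since $\sum_{l\ge k}e^{-2\pi\sqrt l}\sim\pi^{-1}\sqrt k\,e^{-2\pi\sqrt k}$, Lemmas 3 and 4 give the asymptotic lower bound. For the upper bound we choose the exponents in Theorem 1.

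Fix $\alpha>1/2$ and $x_*\in(2^{-1/2},1)$, and write $\Lambda=\Lambda_\alpha$. Put
$$\psi(x)=\frac\alpha\pi\log\frac{1-x^2}{x^2}\;1\{|x|<x_*\},\qquad\nu(\omega)=(T-|\omega|)_++\psi(\omega/T),$$
where $T>0$ now solves $T^2+T\int\psi=k$. For large $k$ the even function $\nu$ is positive on $(-T,T)$, and its integral is $k$. Define $\omega_1,\dots,\omega_k$ by $\int_{-\infty}^{\omega_l}\nu=l-\frac12$, and take $\alpha_l=\alpha+i\omega_l$. These numbers are distinct and closed under conjugation. We split $U=\sum_l\Lambda(\cdot-\omega_l)$ into three parts.

*The discretization error.* We have $U-\Lambda*\nu=\Lambda'*\Delta$, where $\Lambda'\in L^1$ and
$$\Delta(\omega)=\#\{l:\omega_l\le\omega\}-\int_{-\infty}^\omega\nu .$$
Since $|\Delta|\le1/2$, this error is uniformly bounded. Fix $0<|x|<1$. The function $\Delta$ is a sawtooth of period one and mean zero, evaluated at $\int_{-\infty}^\omega\nu$. On intervals of fixed length about $Tx$ we have $\nu=T(1-|x|)(1+o(1))$. Hence $\Delta(Tx+\cdot)\to0$ weak-$*$ in $L^\infty$, and the error at $Tx$ tends to zero.

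*The triangular part of $\nu$.* Put $I(\omega)=\int_0^\infty\Lambda(v)\min(v,|\omega|)\,dv$. Then $I(\omega)=2\alpha\log|\omega|+\text{const}+o(1)$ at infinity. From $(T-|\omega|)_+=\frac12|\omega+T|+\frac12|\omega-T|-|\omega|$ we find
$$\big(\Lambda*(T-|\cdot|)_+\big)(\omega)=2\pi(T-|\omega|)_++2I(\omega)-I(T+\omega)-I(T-\omega).$$
At $\omega=Tx$, the last three terms together tend to $2\alpha\log(x^2/(1-x^2))$.

*The correction.* We have $(\Lambda*\psi(\cdot/T))(Tx)\to2\pi\psi(x)$ for $x\ne0,\pm x_*$. Also $\psi(x)\ge-(2\alpha/\pi)\log|x|-C$ on $\mathbb R$. Since $|\omega-v|\le(1+|\omega|)(1+|v|)$, this gives
$$(\Lambda*\psi(\cdot/T))(\omega)\ge4\alpha\log\frac T{1+|\omega|}-C .$$

Adding the three parts, we obtain for almost every $x\in(-1,1)$
$$U(Tx)-2\pi T(1-|x|)\to2\alpha\log\frac{x^2}{1-x^2}\;1\{|x|>x_*\}\ \ge0 .$$
We also obtain, for all $|\omega|\le T$,
$$U(\omega)-2\pi(T-|\omega|)\ge2\alpha\log\frac{T}{1+T-|\omega|}-C .$$
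The last inequality shows that its left side is bounded below, and that $U\to\infty$ uniformly on $[-T,T]$. Since $\kappa(\omega)e^{2\pi|\omega|}$ is bounded and tends to $2\sin\pi\rho$, dominated convergence gives
$$-\int_{-T}^T\kappa\log(1-e^{-U})\,d\omega\le(4\sin\pi\rho+o(1))\,Te^{-2\pi T}.$$
For $|\omega|>T$ we have $U(\omega)\ge\Lambda(2\omega)\ge c\,\omega^{-2}$. That range therefore contributes only $O(e^{-2\pi T}\log T)$ to $\log R$.

Now $T=\sqrt k-\frac12\int\psi+o(1)$, and $\varepsilon_k\le R-1$ by Theorem 1. Hence
$$\limsup_{k\to\infty}\frac{\varepsilon_k}{\sqrt k\,e^{-2\pi\sqrt k}}\le4\sin(\pi\rho)\exp\Big\{\pi\int\psi\Big\}.$$
As $x_*\uparrow1$ and $\alpha\downarrow1/2$, the exponent tends to $\int_0^1\log((1-x^2)/x^2)\,dx=\log4$. This proves the theorem. ∎

**Proof of the Corollary.** The upper bounds in Theorems 2 and 3 were bounds on $R$. By Theorem 1(b) they hold for $\varepsilon_k'$ as well.

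For the lower bounds, let $f$ be the Gamma density with shape $r+1$, scaled so that the single jump of $f^{(r)}$ equals $\sqrt\delta$. Then $f\in\mathcal F$. Lemma 1 gives $D=\delta^q/\pi$, so $C_0=q\delta^q/\sin\pi q$. Hence $\varepsilon_k'\ge\varepsilon_k(f)$. ∎
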